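# GENERIC TURNPIKE RESULTS FOR DYNAMIC DISCRETE TIME ZERO-SUM GAMES IN MIXED STRATEGIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dynamic discrete-time zero-sum games on compact metric spaces in mixed open-loop strategies, assuming neither convexity-concavity nor a stationary pure saddle point. If the state spaces have no isolated points, then for all continuous objective functions outside a σ-porous set, the saddle point is unique for every horizon and all endpoints, and the laws of approximate saddle points have a stable turnpike. These conclusions survive time-dependent perturbations with bounded, but arbitrarily large, Lipschitz norms. On closed manifolds of positive dimension the turnpike property is generic in the (little Hölder) class $C^r$ if and only if $r<2$. For $r\ge2$, a generic game still has a turnpike in the average for at least one player.

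*2020 Mathematics Subject Classification.* 49J99, 54E52, 91A05, 91A25.

*Key words and phrases.* Dynamic game, mixed strategy, porous set, turnpike property, zero-sum game.

## 1. Introduction

Turnpike theorems for games usually rest on a structural hypothesis. This may be convexity-concavity [10, 11], a linear-quadratic structure [4, 9], monotonicity [2], or a minorization condition on transition probabilities [3]; see also the monograph [13]. Zaslavski [12] removed convexity from the theory of discrete-time zero-sum games. He worked instead in the class $\mathcal A$ of objective functions for which some pair of constant sequences is optimal, and proved that a generic element of $\mathcal A$ has a stable turnpike.

If the state spaces have no isolated points, $\mathcal A$ is nowhere dense in the space of all continuous objective functions (Proposition 1.1 below). We ask whether the generic turnpike theorem holds in the *whole* space once the players may randomize. For a single player it does not, since an optimal oscillation of period two persists under perturbations. We show that an opponent with a rich state space changes the answer, and we find the exact smoothness at which this effect stops.

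Let $X,Y$ be compact metric spaces and put $K=X\times X\times Y\times Y$. Finite products carry the sum metric, and $C(K)$ carries the supremum norm $\|\cdot\|$. For a compact metric space $S$, let $\mathcal P(S)$ be the set of Borel probability measures on $S$. We equip it with the Kantorovich metric $d$, the least expected distance over all couplings. This metric induces the weak topology. A measure written in place of some arguments of a function indicates integration, as in $f(\mu,\nu)$ or $f(x,x',\nu)$. We also write $\mu(\phi)=\int\phi\,d\mu$.

All time intervals consist of integers. Strategies on an interval $I$ are measures $P\in\mathcal P(X^I)$ and $Q\in\mathcal P(Y^I)$. Denote by $P_t$ the law of $(x_t,x_{t+1})$ and by $Q_t$ the law of $(y_t,y_{t+1})$. Given $\mathbf g=\{g_t\}_{t\in\mathbb Z}\subset C(K)$, the cost of the first player on $[a,b]$, $a<b$, is
$$J(P,Q)=\sum_{t=a}^{b-1}g_t(P_t,Q_t).$$
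A function $f\in C(K)$ is identified with a constant sequence. The *end laws* of $P$ are the law of $x_a$ and the law of $x_b$, and similarly for $Q$.

Let $M\ge0$. A pair $(P,Q)$ is *$(\mathbf g,M)$-good* if
$$J(P,Q')-M\le J(P,Q)\le J(P',Q)+M \tag{1.1}$$
whenever $P'$ has the end laws of $P$ and $Q'$ has those of $Q$. For pure strategies, that is, Dirac measures, this is the definition used in [12]. A $(\mathbf g,0)$-good pair is called *$\mathbf g$-optimal*. A pair on $\mathbb Z$ is $\mathbf g$-optimal if all its restrictions to finite intervals are.

We use the minimax theorem in the following form [7]: a continuous convex-concave function on a product of two compact convex sets has a saddle point. In particular, optimal pairs exist on every finite interval, for all end laws.

Our first result, proved in Section 3, explains why randomization is needed.

**Proposition 1.1.** *Let $X$ and $Y$ have no isolated points. For each $g$ in an open dense subset of $C(K)$ there is $c>0$ such that every pure $(g,M)$-good pair on $[0,T]$ satisfies $M\ge c(T-1)$.*

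By [12, Proposition 1.7], each $f\in\mathcal A$ has pure $(f,12\|f\|)$-good pairs on all intervals. Hence $\mathcal A$ is nowhere dense for such spaces.

We say that a compact set $\mathcal G\subset C(K)$ has the *turnpike property* (TP) if the following three statements hold.

**(T1)** For each sequence $\mathbf f\subset\mathcal G$, each $a<b$ and all prescribed points $x_a,x_b,y_a,y_b$, there is exactly one $\mathbf f$-optimal pair on $[a,b]$ with these endpoints. There is also exactly one $\mathbf f$-optimal pair $(P^{\mathbf f},Q^{\mathbf f})$ on $\mathbb Z$, called the turnpike.

**(T2)** For each $\epsilon>0$ there are $\delta>0$ and a natural number $L$ with the following property. Let $\mathbf f\subset\mathcal G$, let $\|g_t-f_t\|\le\delta$ for all $t$, and let $(P,Q)$ be $(\mathbf g,M)$-good on $[a,b]$. Then
$$d(P_t,P^{\mathbf f}_t)+d(Q_t,Q^{\mathbf f}_t)\le\epsilon \tag{1.2}$$
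for all but at most $L(M+1)$ indices $t\in[a,b-1]$. If $M\le\delta$, then (1.2) holds for all $t\in[a+L,b-L]$.

**(T3)** There are continuous maps $S_X,S_Y$, defined on compact subsets of $X,Y$ and depending only on $\mathcal G$, such that every pair in (T1) satisfies $x_{t+1}=S_X(x_t)$ and $y_{t+1}=S_Y(y_t)$ almost surely at each interior time $t$.

By uniqueness, the turnpike of a constant sequence is stationary and that of a periodic sequence is periodic. If $f\in\mathcal A\cap\mathcal G$, its turnpike is the constant pair of [12]. Note that (1.2) concerns laws, not individual paths.

A subset of a Banach space is *porous* if, for some $\alpha>0$, every ball of radius $s\le1$ contains a ball of radius $\alpha s$ which misses it. A countable union of porous sets is *σ-porous*. Its complement contains a dense $G_\delta$ set. For the use of this notion in optimization see [5].

Let $\mathcal L_N$ be the compact set of $N$-Lipschitz functions $k$ on $K$ with $\|k\|\le N$. The next theorem is our main result.

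**Theorem 1.2.** *Let $X$ and $Y$ have no isolated points. Then for all $f$ outside a σ-porous subset of $C(K)$, the set $f+\mathcal L_N$ has (TP) for every $N$. In particular, $\{f\}$ has (TP).*

By a closed manifold we mean a compact smooth Riemannian manifold of positive dimension without boundary. If $X,Y$ are closed manifolds and $0<r<\infty$, then $C^r(K)$ denotes the completion of $C^\infty(K)$ in the $C^r$ norm $\|\cdot\|_r$. This is the usual space for integer $r$ and the little Hölder space otherwise. Let $\mathcal M_N$ be the closure in $C(K)$ of $\{k\in C^2(K):\|k\|_2\le N\}$. This set is compact.

**Theorem 1.3.** *Let $X,Y$ be closed manifolds and $0<r<2$. Then for all $f$ outside a σ-porous subset of $C^r(K)$, the set $f+\mathcal M_N$ has (TP) for every $N$.*

Both theorems are sharp, even for a much weaker property. Given $f$, we say that the first player has a *turnpike in the average* if there is $\mu\in\mathcal P(X^2)$ with the following property. For each $\epsilon>0$ there are $\gamma>0$ and $T_0$ such that every $(f,\gamma T)$-good pair on $[0,T]$, $T\ge T_0$, satisfies $d(P_t,\mu)\le\epsilon$ for all but at most $\epsilon T$ indices $t$. The definition for the second player is analogous. If $\{f\}$ has (TP), then both players have turnpikes in the average.

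**Theorem 1.4.** *Suppose that either*

(a) *$Y$ has an isolated point, $X$ has at least two points, and $\mathcal E=C(K)$; or*

(b) *$X,Y$ are closed manifolds and $\mathcal E=C^r(K)$, $2\le r\le\infty$.*

*Then each $g$ in a nonempty open subset of $\mathcal E$ has an optimal pair on $\mathbb Z$ for which $P_t$ alternates between two distinct measures. In particular, the first player has no turnpike in the average.*

Thus, unless both spaces are singletons, (TP) is generic in $C(K)$ exactly when neither space has an isolated point. In a smooth game either player can lose the turnpike robustly. Our last result says that they cannot both do so.

**Theorem 1.5.** *Let $X,Y$ be closed manifolds and $2\le r\le\infty$. For each $f$ in a dense $G_\delta$ subset of $C^r(K)$, at least one player has a turnpike in the average.*

We do not know whether a bounded number of exceptional times can be obtained in Theorem 1.5.

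The idea behind Theorem 1.2 comes from decision theory. Suitable side bets make an action disclose the beliefs of the agent who takes it [6]. Arieli and Mueller-Frank [1] proved that, in a static problem on compact spaces, optimal actions reveal beliefs for a generic continuous utility if and only if the action space has no isolated points. Section 5 gives a uniform and porous version of the "if" part, and Section 6 extends it to $C^r$, $r<2$.

The link with turnpikes, established in Section 4, is the interchangeability of saddle points. Given two good pairs, a strategy from one is an almost optimal reply to the opposing strategies of both. If replies reveal what they reply to, these two strategies must be close most of the time.

Section 2 collects auxiliary results. Theorems 1.2–1.5 are proved in Sections 5–8, respectively.

## 2. Auxiliary results

Every statement about the first player has a counterpart for the second, obtained by exchanging the players and changing the sign of the cost. We use these counterparts freely.

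Strategies on adjacent intervals whose laws agree at the common time can be concatenated, by making the pieces conditionally independent given the common state. A deviation on a subinterval can therefore be inserted into a strategy. Hence *the restriction of a $(\mathbf g,M)$-good pair to a subinterval is $(\mathbf g,M)$-good*.

The functions in a compact set $\mathcal G\subset C(K)$ have a common modulus of continuity $\omega$. We choose it bounded, concave, nondecreasing and continuous, with $\omega(0)=0$.

**Lemma 2.1.** *Let $\operatorname{dist}(g_t,\mathcal G)\le\delta$ for all $t$, and let $P$ be a strategy on $[a,b]$. Let $\alpha_a,\alpha_b\in\mathcal P(X)$ lie within distances $s_a,s_b$ of its respective end laws. Then there is $\tilde P$ with end laws $\alpha_a,\alpha_b$ such that, for all $Q$,*
$$|J(\tilde P,Q)-J(P,Q)|\le\min\{4\delta+\omega(s_a)+\omega(s_b),\ 4\sup_t\|g_t\|\}.$$

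*Proof.* Replace $x_a$ by an optimally coupled variable with law $\alpha_a$. Only one term of $J$ changes. The change is at most $2\|g_a\|$, and by Jensen's inequality it is at most $2\delta+\omega(s_a)$. Then treat $x_b$ in the same way. □

A *situation* of the first player is a tuple
$$\xi=(g^-,g,z^-,z,\nu^-,\nu)\in C(K)^2\times X^2\times\mathcal P(Y^2)^2 .$$
It is a situation *over $\mathcal G$* if $g^-,g\in\mathcal G$. We call $(z,\nu)$ its *forecast*. Put
$$\Phi_\xi(x)=g^-(z^-,x,\nu^-)+g(x,z,\nu),\qquad \ell(x,\xi)=\Phi_\xi(x)-\min_X\Phi_\xi . \tag{2.1}$$
The function $\ell$ is continuous and nonnegative. For a pair $(P,Q)$ on $[a,b]$ and $a<t<b$, define the expected local loss
$$\ell^X_t(P,Q)=\int\ell\big(x_t,(g_{t-1},g_t,x_{t-1},x_{t+1},Q_{t-1},Q_t)\big)\,dP .$$
Its counterpart for the second player is denoted by $\ell^Y_t(P,Q)$.

**Lemma 2.2.** *For each pair $(P,Q)$ on $[a,b]$ there is $\tilde P$ with the end laws of $P$ such that*
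$$J(\tilde P,Q)\le J(P,Q)-\tfrac12\sum_{a<t<b}\ell_t^X(P,Q).$$

*Proof.* Choose the parity of $t$ which carries at least half of the sum. For all interior $t$ of this parity, replace $x_t$ by a minimizer of the corresponding function (2.1), selected as a Borel function of $(x_{t-1},x_{t+1})$. These replacements affect disjoint sets of terms of $J$, so the gains add up. □

Let $H_X\subset\mathcal P(X^2)$ and $H_Y\subset\mathcal P(Y^2)$ be the sets of measures whose two marginals coincide. For $f\in C(K)$, the function $f(\mu,\nu)$ has a saddle point on $H_X\times H_Y$, which we call a *stationary saddle point*. (For games on invariant measures compare [8].) Its value $v(f)$ satisfies $|v(f)-v(g)|\le\|f-g\|$. For $\mu\in H_X$ let $\hat\mu$ be the stationary Markov strategy with two-step law $\mu$, and define $\hat\nu$ similarly.

**Lemma 2.3.** *Let $(\mu,\nu)$ be a stationary saddle point of $f$. For all $P,Q$ on $[0,T]$,*
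$$J(\hat\mu,Q)-2\|f\|\le Tv(f)\le J(P,\hat\nu)+2\|f\|. \tag{2.2}$$
*If $(P,Q)$ is $(f,M)$-good, then*
$$\max_{Q'}J(P,Q')\le Tv(f)+2M+10\|f\|, \tag{2.3}$$
*where the maximum is over all strategies on $[0,T]$.*

*Proof.* The uniform measure on the edges of a closed path $x_0,\dots,x_T,x_0$ belongs to $H_X$. So the sum of $f(\cdot,\cdot,\nu)$ over these edges is at least $(T+1)v(f)$. Removing the last edge and integrating gives the second inequality in (2.2). The first is symmetric. By (1.1) and Lemma 2.1,
$$J(P,Q')\le J(P,Q)+M+4\|f\|\le J(\hat\mu,Q)+2M+8\|f\|,$$
and (2.3) follows. □

## 3. Proof of Proposition 1.1

A compact metric space without isolated points contains, for each $\eta>0$, any prescribed finite number of pairwise disjoint finite $\eta$-nets, because every ball is infinite.

Let $f\in C(K)$ and $\tau>0$. Choose $\eta>0$ so that $f$ varies by at most $\tau/40$ over distance $\eta$. Take four disjoint finite $\eta$-nets in each of $X$ and $Y$. Choose $\alpha\in C(X)$ and $\beta\in C(Y)$ equal to $j\pi/2$ on the $j$th net, $j=0,1,2,3$. Let $g$ be within $\tau/40$ of the function
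$$f(x,x',y,y')+\tau\cos(\alpha(x)-\beta(y)).$$

Consider a pure pair and an interior time $t$. Moving $x_t$ by at most $\eta$, the first player can make the cosine at time $t$ at most $-1/\sqrt2$. Moving $y_t$ instead, the second player can make it at least $1/\sqrt2$. Each move changes the rest of the cost by at most $6\tau/40$. Therefore
$$\ell^X_t+\ell^Y_t\ge\sqrt2\,\tau-12\tau/40\ge\tau .$$
If the pair is $(g,M)$-good on $[0,T]$, Lemma 2.2 gives $4M\ge\tau(T-1)$. Since $f$ and $\tau$ are arbitrary, the proposition follows. □

## 4. Revealing sets

A compact set $\mathcal G\subset C(K)$ is *revealing* if the following property and its counterpart for the second player hold:

**(R)** if $\xi,\xi'$ are situations over $\mathcal G$ and $\Phi_\xi,\Phi_{\xi'}$ have a common minimizer, then $\xi$ and $\xi'$ have the same forecast.

Throughout this section $\mathcal G$ is revealing. For two pairs $(P,Q)$, $(P',Q')$ on $[a,b]$ put
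$$\Delta_t=d(P_t,P'_t)+d(Q_t,Q'_t).$$
Let $s_a$ be the distance between the two laws of $x_a$ plus the distance between the two laws of $y_a$. Define $s_b$ likewise. Then $s_a\le\Delta_a$ and $s_b\le\Delta_{b-1}$.

**Lemma 4.1.** *For each $\epsilon>0$ there is $\theta>0$ with the following property. If $0\le\delta\le\theta$, $\operatorname{dist}(g_t,\mathcal G)\le\delta$ for all $t$, and both pairs are $(\mathbf g,M)$-good, then*
$$\theta\cdot\#\{t:\ a<t<b,\ \Delta_t>\epsilon\}\le M+\delta+\omega(s_a)+\omega(s_b). \tag{4.1}$$

*Proof.* By (R) and compactness there is $\kappa>0$ such that
$$\ell(x,\xi)+\ell(x,\xi')\ge\kappa \tag{4.2}$$
for all $x\in X$ and all situations $\xi,\xi'$ over $\mathcal G$ whose last components satisfy $d(\nu,\nu')\ge\epsilon/2$. We take $\kappa$ suitable for both players and set $\theta=\kappa/128$.

Changing $g^-$ and $g$ by at most $\delta$ changes $\ell$ by at most $4\delta$. Integrating (4.2) with respect to $P$, we see that for $a<t<b$,
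$$d(Q_t,Q_t')\ge\epsilon/2\quad\Longrightarrow\quad \ell^X_t(P,Q)+\ell^X_t(P,Q')\ge\kappa-8\delta\ge\kappa/2. \tag{4.3}$$

Put $\beta=4\delta+\omega(s_a)+\omega(s_b)$, and let $\tilde P$ be any strategy with the end laws of $P$. We apply (1.1) four times, each time adjusting the end laws of the deviation by Lemma 2.1:
$$\begin{aligned}
J(P,Q')&\le J(P,Q)+(M+\beta)\le J(P',Q)+2(M+\beta)\\
&\le J(P',Q')+3(M+\beta)\le J(\tilde P,Q')+4(M+\beta).
\end{aligned}$$
By Lemma 2.2, this gives $\sum_t\ell^X_t(P,Q')\le8(M+\beta)$. The same lemma and (1.1) give $\sum_t\ell^X_t(P,Q)\le2M$.

By (4.3), at most $(20M+16\beta)/\kappa$ interior indices satisfy $d(Q_t,Q'_t)\ge\epsilon/2$. The same bound holds for $d(P_t,P'_t)\ge\epsilon/2$. Adding the two bounds yields (4.1). □

**Lemma 4.2.** *For each $\epsilon>0$ there are $\delta>0$ and a natural number $L$ with the following property. If $\operatorname{dist}(g_t,\mathcal G)\le\delta$ for all $t$ and both pairs are $(\mathbf g,M)$-good, then $\Delta_t>\epsilon$ for at most $L(M+1)$ indices. If in addition $M\le\delta$, then $\Delta_t\le\epsilon$ for all $t\in[a+L,b-L]$.*

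*Proof.* The first assertion follows from (4.1), since $\omega$ is bounded.

For the second, take $\theta$ from Lemma 4.1 and choose $\epsilon'\in(0,\epsilon)$ with $\omega(\epsilon')\le\theta/5$. Let $\delta',L'$ be given by the first assertion for $\epsilon'$. Put
$$\delta=\min\{\delta',\theta/5,1\},\qquad L=2L'+1.$$
If $M\le\delta$, fewer than $L$ indices $i$ satisfy $\Delta_i>\epsilon'$. Hence for $t\in[a+L,b-L]$ there are $a'\in[t-L,t-1]$ and $b'\in[t+1,t+L]$ with $\Delta_{a'}\le\epsilon'$ and $\Delta_{b'-1}\le\epsilon'$. On $[a',b']$ the right-hand side of (4.1) is at most $4\theta/5$. The set on the left is therefore empty, and $\Delta_t\le\epsilon$. □

**Proposition 4.3.** *Every revealing set has (TP).*

*Proof.* We begin with (T3). Consider the pairs $(x,z)$ such that $\ell(x,\xi)=0$ for some situation $\xi$ over $\mathcal G$ whose forecast has first component $z$. They form a compact set. By (R) this set is the graph of a map $S_X$, which is therefore continuous and has a compact domain. For an $\mathbf f$-optimal pair with $\mathbf f\subset\mathcal G$, Lemma 2.2 gives $\ell_t^X=0$ at interior times. Thus $x_{t+1}=S_X(x_t)$ almost surely. The second player is treated in the same way.

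Next we prove (T1). Take two $\mathbf f$-optimal pairs on $[a,b]$ with the same endpoints. If $b=a+1$ they coincide. Otherwise, apply (4.1) with $M=\delta=s_a=s_b=0$ and arbitrary $\epsilon$. We get $\Delta_{a+1}=0$. By (T3), the laws of $x_{a+1}$ and $y_{a+1}$ determine the pair, so it is unique.

Now take $\mathbf f$-optimal pairs $(P^n,Q^n)$ on $[-n,n]$ and extend them arbitrarily to $\mathbb Z$. Along a subsequence they converge weakly to a pair $(P,Q)$. Fix $[a,b]$ and a strategy $P'$ on it with the end laws of $P$. Lemma 2.1 adjusts these end laws to those of $P^n$ at a cost tending to zero. Hence, on $[a,b]$,
$$J(P^n,Q^n)\le J(P',Q^n)+o(1).$$
Passing to the limit, and arguing likewise for the second player, we find that $(P,Q)$ is $\mathbf f$-optimal on $\mathbb Z$. By Lemma 4.2, any two such pairs satisfy $\Delta_t=0$ for all $t$. By (T3) they coincide.

It remains to prove (T2). Let $\delta_0,L$ be given by Lemma 4.2 for $\epsilon/2$, and put $\delta=\delta_0/(4L)$. Suppose that $\|g_t-f_t\|\le\delta$ for all $t$. Choose a $\mathbf g$-optimal pair $(P^0,Q^0)$ on $[a-L,b+L]$. For each $t\in[a,b]$, its restriction to $[t-L,t+L]$ is $(\mathbf f,4L\delta)$-good. Lemma 4.2, applied to $\mathbf f$, gives
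$$d(P^0_t,P^{\mathbf f}_t)+d(Q^0_t,Q^{\mathbf f}_t)\le\epsilon/2,\qquad t\in[a,b].$$
Finally, apply Lemma 4.2 to $\mathbf g$, comparing the given $(\mathbf g,M)$-good pair with the restriction of $(P^0,Q^0)$ to $[a,b]$. Both assertions of (T2) follow. □

## 5. Proof of Theorem 1.2

By Proposition 4.3 and symmetry, it suffices to fix a natural number $N$ and show that the set of $f$ for which $f+\mathcal L_N$ violates (R) is σ-porous.

For $\phi\in C(X\times Y\times Y)$ let $\mathcal B(\phi)$ be the set of all $f$ with the following property. There are situations $\xi,\xi'$ over $f+\mathcal L_N$ such that $\Phi_\xi,\Phi_{\xi'}$ have a common minimizer and the forecasts satisfy
$$\phi(z,\nu)\ge1,\qquad\phi(z',\nu')\le-1. \tag{5.1}$$
Distinct forecasts give distinct probability measures on $X\times Y\times Y$. Some continuous function has integrals $2$ and $-2$ with respect to them. Hence (5.1) holds for some $\phi$ from a fixed countable dense set. It is therefore enough to prove that each $\mathcal B(\phi)$ is porous. We may assume $\|\phi\|\ge1$, since otherwise $\mathcal B(\phi)$ is empty.

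Let $f\in C(K)$, $s\in(0,1]$ and $\tau=s/(2\|\phi\|)$. For a function $\psi\in C(X)$ with $|\psi|\le1$, to be chosen below, put
$$\tilde f(x,x',y,y')=f(x,x',y,y')+\tau\psi(x)\phi(x',y,y'). \tag{5.2}$$
Let $\|h\|\le\tau/8$. A situation $\xi$ over $\tilde f+h+\mathcal L_N$ has $g^-=\tilde f+h+k^-$ and $g=\tilde f+h+k$ with $k^-,k\in\mathcal L_N$. Thus
$$\Phi_\xi(x)=\Phi_0(x)+\Phi_1(x)+\tau\phi(z,\nu)\psi(x), \tag{5.3}$$
where
$$\begin{aligned}
\Phi_0(x)&=(f+k^-)(z^-,x,\nu^-)+(f+k)(x,z,\nu)+\tau\psi(z^-)\phi(x,\nu^-),\\
\Phi_1(x)&=h(z^-,x,\nu^-)+h(x,z,\nu).
\end{aligned}$$
The oscillation of $\Phi_1$ is at most $\tau/2$. The functions $\Phi_0$ are equicontinuous, uniformly in $\xi$ and in $\psi$, because $\psi$ enters only through the constant $\psi(z^-)\in[-1,1]$.

Choose $\eta>0$ so that every $\Phi_0$ varies by at most $\tau/4$ over distance $\eta$. Take two disjoint finite $\eta$-nets in $X$. Now choose $\psi$ equal to $1$ on the first net and to $-1$ on the second.

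Suppose that $\phi(z,\nu)\ge1$ and $\psi(x)\ge0$. Moving $x$ by at most $\eta$ to the second net changes $\Phi_\xi$ by at most
$$\tau/4+\tau/2-\tau<0.$$
So every minimizer of $\Phi_\xi$ satisfies $\psi<0$. Similarly, if $\phi(z',\nu')\le-1$, every minimizer of $\Phi_{\xi'}$ satisfies $\psi>0$. Hence $\tilde f+h\notin\mathcal B(\phi)$.

The ball with center $\tilde f$ and radius $s/(16\|\phi\|)$ thus misses $\mathcal B(\phi)$. It lies in the ball with center $f$ and radius $s$. This proves the theorem. □

## 6. Proof of Theorem 1.3

Cover $X$ by finitely many compact sets $X_j$, each contained in a coordinate domain. For smooth $\phi$ define $\mathcal B(\phi,j)\subset C^r(K)$ as in Section 5, with $\mathcal M_N$ in place of $\mathcal L_N$ and with the common minimizer required to lie in $X_j$. As before, it suffices to show that $\mathcal B(\phi,j)$ is porous.

Let $u\in C^\infty(X)$ agree with the first coordinate near $X_j$. For $x\in X_j$ and small $|p|$, let $x[p]$ be the point obtained by adding $p$ to this coordinate. For small $\eta\in(0,1)$ and $\lambda\in[0,1]$ put
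$$\psi_\eta=\eta^r\cos(2\pi u/\eta),$$
$$\mathcal D\Phi=(1-\lambda)\Phi(x[\lambda\eta])+\lambda\Phi(x[\lambda\eta-\eta])-\Phi(x).$$
If $x$ minimizes $\Phi$, then $\mathcal D\Phi\ge0$.

The functional $\mathcal D$ annihilates functions which are affine along the coordinate line. Hölder continuity for $q\le1$, and Taylor's formula for $1<q\le2$, therefore give
$$|\mathcal D\Phi|\le\mathrm{const}\cdot\|\Phi\|_q\,\eta^q,\qquad 0<q\le2. \tag{6.1}$$
For $i=0,1,2$, the derivatives of $\psi_\eta$ of order $i$ are $O(\eta^{r-i})$. By interpolation, $\|\psi_\eta\|_r$ is bounded in $\eta$. Hence there is $A\ge1$, independent of $\eta,x,\lambda$ and of the situation, such that
$$\|\psi_\eta\phi\|_r\le A,\qquad|\mathcal D\Phi_1|\le2A\|h\|_r\,\eta^r\quad\text{for all }h\in C^r(K). \tag{6.2}$$
Here $\psi_\eta\phi$ is the product appearing in (5.2), and $\Phi_1$ is as in (5.3).

Consider a ball of radius $s\le1$ in $C^r(K)$, and choose a smooth $f$ within $s/4$ of its center. Put $\tau=s/(4A)$ and define $\tilde f$ by (5.2) with $\psi=\psi_\eta$. If $\|h\|_r\le\tau/(4A)$, then $\tilde f+h$ lies in the given ball.

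For situations over $\tilde f+h+\mathcal M_N$ we use the decomposition (5.3). By (6.1) with $q=2$,
$$|\mathcal D\Phi_0|\le A'\eta^2,$$
where $A'$ may depend on $f$ and $N$ but not on $\eta,x,\lambda$ or the situation. This bound passes to uniform limits, so it holds for all $k^-,k\in\mathcal M_N$. Since $r<2$, we can fix $\eta$ with $A'\eta^2\le\tau\eta^r/4$.

Suppose that $x\in X_j$, $\phi(z,\nu)\ge1$ and $\psi_\eta(x)\ge0$. Choose $\lambda$ so that $\psi_\eta=-\eta^r$ at $x[\lambda\eta]$, and hence also at $x[\lambda\eta-\eta]$. Then $\mathcal D\psi_\eta\le-\eta^r$, and by (6.2),
$$\mathcal D\Phi_\xi\le(\tfrac14+\tfrac12-1)\tau\eta^r<0.$$
So every minimizer of $\Phi_\xi$ lying in $X_j$ satisfies $\psi_\eta<0$. If $\phi(z',\nu')\le-1$, the same argument gives $\psi_\eta>0$ at every minimizer of $\Phi_{\xi'}$ lying in $X_j$.

Thus the ball with center $\tilde f$ and radius $s/(16A^2)$ misses $\mathcal B(\phi,j)$. □

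## 7. Proof of Theorem 1.4

We construct a game in which the first player mixes $n+1$ oscillations of period two, while the opponent can detect only $n$ linear combinations of their phases.

In case (a) put $n=0$, denote the isolated point by $0$, and let $D=\{0\}$ and $e_0=0$. In case (b) put $n=\dim Y$, fix a chart of $Y$ onto $\mathbb R^n$, and let $D$ be the closed unit ball. Let $e_0,\dots,e_n$ be unit vectors forming a regular simplex centered at $0$. All functions chosen below are continuous in case (a) and smooth in case (b). In case (a), statements about derivatives are vacuous.

Choose distinct points $p_j,q_j\in X$, $0\le j\le n$, with pairwise disjoint closed neighborhoods $A_j\ni p_j$, $B_j\ni q_j$. Put
$$U=\bigcup_j(A_j\cup B_j),\qquad\Gamma_j=(A_j\times B_j)\cup(B_j\times A_j),\qquad\Gamma=\bigcup_j\Gamma_j .$$
Choose functions with the following properties:

- $u:X\to[0,\infty)$ vanishes at all $p_j,q_j$, and $u\ge20$ outside $U$;
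- $\chi:X^2\to[0,6]$ equals $0$ on $\Gamma$ and $6$ on $U^2\setminus\Gamma$;
- $c:X\times Y\to[-1,1]$ equals $\langle e_j,y\rangle/2$ on $(A_j\cup B_j)\times D$;
- $w:Y\to[0,\infty)$ equals $2|y|^2$ on $D$, and $w\ge2$ outside $D$.

Set
$$f(x,x',y,y')=u(x)+\chi(x,x')+c(x,y)-w(y).$$
Let $g=f+h$, where $\|h\|<1/4$. In case (b) assume also that $\|h\|<1/(64n^2)$ and that $\|h\|_2$ is so small that the following holds:

**(C)** for probability measures $\mu,\mu_t$ carried by $\Gamma$, the function $g(\mu,y,y)$ is concave on $D$, and $\sum_{t=a}^{b-1}g(\mu_t,y_t,y_{t+1})$ is jointly concave in the interior variables when all $y_t\in D$.

This is possible because, in both expressions, $f$ contributes the Hessian $-4I$. The contribution of $h$ has norm at most a constant times $\|h\|_2$, and the constant does not depend on $b-a$.

*Step 1. A restricted stationary game.* Let $(\mu,y^*)$ be a saddle point of $g(\mu,y,y)$, where $\mu$ ranges over the measures in $H_X$ carried by $\Gamma$ and $y\in D$. Let $v$ be its value.

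For every such $\mu'$ we have $f(\mu',0,0)\ge0$. For the uniform measure $\mu'$ on the points $(p_j,q_j),(q_j,p_j)$ we have $f(\mu',y,y)=-2|y|^2$ on $D$. Hence $-\|h\|\le v\le\|h\|-2|y^*|^2$, and
$$|v|\le\|h\|,\qquad|y^*|^2\le\|h\|. \tag{7.1}$$
In particular $y^*$ is interior to $D$, so
$$(\partial_y+\partial_{y'})g(\mu,y^*,y^*)=0. \tag{7.2}$$

We claim that $\mu(\Gamma_j)>0$ for all $j$. This is clear in case (a). In case (b), $\langle e_i,e_j\rangle=-1/n$ for $i\ne j$. If $\mu(\Gamma_j)=0$, then at $y=-e_j/(8n)$,
$$f(\mu,y,y)\ge\frac1{32n^2}>2\|h\|.$$
This contradicts $g(\mu,y,y)\le v\le\|h\|$.

*Step 2. An oscillating strategy.* Let $\alpha_j$ and $\beta_j$ be the restrictions of $\mu$ to $A_j\times B_j$ and $B_j\times A_j$. Since $\mu\in H_X$, the first marginal of each is the second marginal of the other. By Step 1 they are nonzero.

For $\sigma=\sum_js_j(\alpha_j-\beta_j)$, the condition
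$$(\partial_y-\partial_{y'})g(\sigma,y^*,y^*)=0 \tag{7.3}$$
consists of $n$ homogeneous linear equations in $s_0,\dots,s_n$. Choose a solution with $\max_j|s_j|=1$. Then $\sigma\ne0$, and
$$\mu_t=\mu+(-1)^t\sigma$$
are probability measures carried by $\Gamma$. The second marginal of $\mu_t$ equals the first marginal of $\mu_{t+1}$. So there is a Markov strategy $P$ on $\mathbb Z$ with $P_t=\mu_t$. Let $Q$ be the pure strategy $y_t\equiv y^*$.

*Step 3. Optimality of $Q$.* Consider a path in $Y$ with both endpoints equal to $y^*$. Replacing a point $y_t\notin D$ by $0$ changes the payoff against $P$ by at least $2-1-4\|h\|\ge0$. Hence it suffices to consider paths in $D$.

By (7.2) and (7.3), at the constant path the derivative of the payoff in an interior variable $y_t$ is
$$\partial_yg(\mu_t,y^*,y^*)+\partial_{y'}g(\mu_{t-1},y^*,y^*)=0.$$
By (C), the constant path is a maximizer.

*Step 4. Optimality of $P$.* Put $G(x,x')=g(x,x',y^*,y^*)-v$. By (7.1),
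$$|G(x,x')-u(x)-\chi(x,x')|\le2. \tag{7.4}$$
By the saddle point property, the sum of $G$ along any closed path with edges in $\Gamma$ is nonnegative. We show that every path in $X$ satisfies
$$\sum_{t=a}^{b-1}G(x_t,x_{t+1})\ge-\|u\|-14. \tag{7.5}$$

If $t<b$ and $x_t\notin U$, replacing $x_t$ by $p_0$ changes the sum by at most $-20+2(6+4)=0$. Replacing $x_b$ by $p_0$ adds at most $10$. Thus, at a total cost of at most $10$, we may assume that the path lies in $U$.

Split the path into maximal segments $x_k,\dots,x_l$, possibly with $k=l$, whose edges belong to $\Gamma$. Each segment alternates between some $A_j$ and $B_j$. It can be closed within $\Gamma$, either by the edge $(x_l,x_k)$ or by two edges through $p_j$ or $q_j$. By (7.4) the added edges cost at most $u(x_l)+4$. So the sum of $G$ along the segment is at least $-u(x_l)-4$.

If $l<b$, the next edge lies in $U^2\setminus\Gamma$ and costs at least $u(x_l)+4$. Only the last segment is left uncompensated, and (7.5) follows.

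On the other hand, $J(P,Q)\le(b-a)v+\|g\|$, because the terms containing $\sigma$ cancel in pairs. Thus the gain from any deviation of the first player is bounded independently of the interval. If a deviation preserving the end laws had a positive gain, inserting it on many disjoint even translates of its interval would give unbounded gains. Hence $(P,Q)$ is $g$-optimal on $\mathbb Z$.

Finally, $P_t$ alternates between $\mu+\sigma$ and $\mu-\sigma$. For small $\epsilon$ no measure is within $\epsilon$ of both, so the first player has no turnpike in the average. □

## 8. Proof of Theorem 1.5

We first record a fact from linear algebra.

**Lemma 8.1.** *Let $W$ be a real vector space of dimension $k$, and let $A,B:W\to\mathbb R^{k+1}$ be linear. For a dense set of linear maps $\Lambda:W\to\mathbb R^{k+1}$, the equation*
$$Aw_{t-1}+(B+\Lambda)w_t=0,\qquad t\in\mathbb Z, \tag{8.1}$$
*has only the zero solution.*

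*Proof.* We may assume $k\ge1$. The complex $(k+1)\times k$ matrices of rank less than $k$ form an algebraic variety of codimension two. Hence the matrices $\Lambda$ for which $B+\Lambda+\lambda A$ is not injective for some $\lambda\in\mathbb C$ lie in a proper algebraic subset. The real matrices outside this subset are dense. Fix one of them.

Let $W_0$ be the space of values at time $0$ of complex solutions of (8.1). Since $B+\Lambda$ is injective, $w_0\mapsto w_1$ is a well-defined linear map of $W_0$. By shift invariance it maps $W_0$ onto itself. If $W_0\ne0$, this map has an eigenvector $w$ with eigenvalue $z\ne0$. Then $(B+\Lambda+z^{-1}A)w=0$, a contradiction. □

For $\epsilon\in(0,1)$ let $\mathcal O_X(\epsilon)$ be the set of $f\in C^r(K)$ for which there are $\gamma>0$, $T_0$ and $\bar\mu\in\mathcal P(X^2)$ with the following property. If $T\ge T_0$ and a strategy $P$ on $[0,T]$ satisfies
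$$\max_QJ(P,Q)\le T(v(f)+\gamma), \tag{8.2}$$
then $d(P_t,\bar\mu)>\epsilon$ for at most $\epsilon T$ indices $t$. Define $\mathcal O_Y(\epsilon)$ symmetrically.

These sets increase with $\epsilon$. They are open, since a function within $\gamma/4$ of $f$ in the supremum norm has the same property with $\gamma/2$.

**Lemma 8.2.** *The set $\mathcal O_X(\epsilon)\cup\mathcal O_Y(\epsilon)$ is dense in $C^r(K)$.*

*Proof.* Finite sums
$$f=\sum_la_l(x,x')\,b_l(y,y')$$
with smooth factors are dense, as is seen by embedding $X,Y$ in Euclidean spaces and using polynomials. Fix such an $f$ and a stationary saddle point $(\mu,\nu)$. By symmetry we may assume that
$$\#\operatorname{supp}\mu\le\#\operatorname{supp}\nu, \tag{8.3}$$
where every infinite set has size $\infty$. We approximate $f$ by elements of $\mathcal O_X(\epsilon)$.

*Step 1. The perturbation.* By compactness of $\mathcal P(X^2)$, there is a finite-dimensional space $V\subset C^\infty(X^2)$ such that every probability measure $\alpha$ agreeing with $\mu$ on $V$ satisfies $d(\alpha,\mu)<\epsilon$. Enlarge $V$ so that it contains the constants and all $a_l$.

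Let $W\subset V^*$ consist of the functionals given by signed measures of total mass zero carried by $\operatorname{supp}\mu$. Put $k=\dim W$. Then $k$ is finite and $k<\#\operatorname{supp}\mu$. By (8.3), $\operatorname{supp}\nu$ contains distinct points $(y_j,y_j^+)$, $0\le j\le k$.

Let $\nu^{(3)}$ be the law of three consecutive states under $\hat\nu$. Its support is compact and projects onto $\operatorname{supp}\nu$. So there are points $y_j^-$ with $(y_j^-,y_j,y_j^+)\in\operatorname{supp}\nu^{(3)}$. Choose nonzero tangent vectors $\zeta_j$ at $y_j$, and functions $\psi_0,\dots,\psi_k\in C^\infty(Y^2)$ such that
$$\partial_1\psi_i(y_j,y_j^+)\zeta_j=\delta_{ij},\qquad\partial_2\psi_i(y_j^-,y_j)=0,\qquad\nu(\psi_i)=0. \tag{8.4}$$
The first two conditions prescribe different components of the differential at finitely many points, so they are compatible. The third is achieved by subtracting a constant.

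Let $p\ge0$ be a smooth function on $X^2$ whose zero set is $\operatorname{supp}\mu$. It can be taken arbitrarily small. For $\phi_0,\dots,\phi_k\in V$ with $\mu(\phi_i)=0$, to be chosen below, put
$$g=f+p(x,x')+\sum_{i=0}^k\phi_i(x,x')\psi_i(y,y').$$
Then $g(\mu,\cdot)=f(\mu,\cdot)$ and $g(\cdot,\nu)=f(\cdot,\nu)+p$. Hence $(\mu,\nu)$ is a stationary saddle point of $g$, and $v(g)=v(f)$. In the rest of the proof $J$ refers to $g$.

*Step 2. A lower bound for the cost.* For $\alpha^-,\alpha\in\mathcal P(X^2)$ and $y^-,y^+\in Y$ put
$$\Psi(y)=g(\alpha^-,y^-,y)+g(\alpha,y,y^+),$$
and define
$$F(\alpha^-,\alpha)=\alpha(p)+\tfrac12\int\big[\max_Y\Psi-\Psi(y)\big]\,d\nu^{(3)}(y^-,y,y^+).$$
The function $F$ is continuous and nonnegative. Apply (2.2) to $f$, and apply Lemma 2.2 to the second player's strategy $\hat\nu$ in the game $g$. For every $P$ on $[0,T]$ we obtain
$$\max_QJ(P,Q)\ge Tv(g)-2\|f\|+\sum_{t=1}^{T-1}F(P_{t-1},P_t). \tag{8.5}$$
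For $P=\hat\mu$ the left-hand side is at most $Tv(g)+2\|f\|$. Letting $T\to\infty$ gives $F(\mu,\mu)=0$.

*Step 3. Sequences without loss.* Suppose that $F(\alpha_{t-1},\alpha_t)=0$ for all $t\in\mathbb Z$. Then $\alpha_t$ is carried by $\operatorname{supp}\mu$, so $w_t=(\alpha_t-\mu)|_V$ belongs to $W$.

The continuous integrand in the definition of $F$ vanishes on $\operatorname{supp}\nu^{(3)}$. Thus $y_j$ maximizes $\Psi$ when $y^\pm=y_j^\pm$, and the derivative of $\Psi$ along $\zeta_j$ is zero. This holds both for $(\alpha_{t-1},\alpha_t)$ and for $(\mu,\mu)$. Subtracting the two equations and using (8.4), we get, for $0\le j\le k$,
$$\sum_lw_{t-1}(a_l)\,\partial_2b_l(y_j^-,y_j)\zeta_j+\sum_lw_t(a_l)\,\partial_1b_l(y_j,y_j^+)\zeta_j+w_t(\phi_j)=0.$$
This is (8.1), with $A,B$ independent of the $\phi_i$ and with $\Lambda w=(w(\phi_j))_{j=0}^k$.

Since $W$ annihilates the constants, the linear map $(\phi_0,\dots,\phi_k)\mapsto\Lambda$ is onto even under the restrictions $\mu(\phi_i)=0$. It is therefore open. By Lemma 8.1 we can choose arbitrarily small $\phi_i$ for which necessarily $w_t\equiv0$. By the choice of $V$,
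$$F(\alpha_{t-1},\alpha_t)=0\ \text{ for all }t\in\mathbb Z\quad\Longrightarrow\quad d(\alpha_0,\mu)<\epsilon. \tag{8.6}$$

*Step 4. Counting exceptional times.* By (8.6) and compactness of $\mathcal P(X^2)^{\mathbb Z}$, there are a natural number $L$ and $\kappa>0$ such that, for all $\alpha_{-L},\dots,\alpha_L\in\mathcal P(X^2)$,
$$d(\alpha_0,\mu)\ge\epsilon\quad\Longrightarrow\quad\sum_{t=1-L}^{L}F(\alpha_{t-1},\alpha_t)\ge\kappa .$$
Let $P$ satisfy (8.2) for $g$. By (8.5), the number of indices with $d(P_t,\mu)\ge\epsilon$ is at most
$$2L+2L\kappa^{-1}(\gamma T+2\|f\|).$$
For $\gamma=\epsilon\kappa/(4L)$ and all large $T$, this is at most $\epsilon T$. Thus $g\in\mathcal O_X(\epsilon)$. □

We can now finish the proof of Theorem 1.5. By Lemma 8.2 and Baire's theorem,
$$\mathcal F=\bigcap_{m\ge2}\big(\mathcal O_X(1/m)\cup\mathcal O_Y(1/m)\big)$$
is a dense $G_\delta$ set. Let $f\in\mathcal F$. By monotonicity, $f$ belongs to all the sets $\mathcal O_X(\epsilon)$ or to all the sets $\mathcal O_Y(\epsilon)$. Assume the former, and fix a stationary saddle point $(\mu,\nu)$ of $f$.

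Given $\epsilon\in(0,1)$, let $\gamma$ and $\bar\mu$ be as in the definition of $\mathcal O_X(\epsilon)$. By (2.2), the strategy $\hat\mu$ satisfies (8.2) for large $T$. Hence $d(\mu,\bar\mu)\le\epsilon$. By (2.3), for large $T$ the first strategy $P$ of every $(f,\gamma T/4)$-good pair also satisfies (8.2). Therefore $d(P_t,\mu)\le2\epsilon$ for all but at most $\epsilon T$ indices, and the first player has a turnpike in the average. □
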